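# Planning horizons for constant capacity lot-sizing on a tree are undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider single-item lot-sizing on a scenario tree with a constant capacity, constant set-up and storage costs, and independent, identically distributed demands of finite support. We show that, as the tree gets deeper, the exactly optimal production at the root can follow the computation of any Turing machine. Hence it is undecidable whether one root decision is optimal for all sufficiently deep trees. This holds with or without discounting, for suitable fixed values of the capacity and the costs. Moreover, for one fixed instance, determining the optimal root decision from the depth, written in binary, is EXPTIME-complete.

**Keywords:** Lot-Sizing, Scenario Tree, Planning Horizon, Undecidability.

## 1 Introduction

Di Summa and Wolsey [3] studied stochastic lot-sizing with constant capacities as a mixed integer program on a scenario tree, and strengthened it with mixing sets. Algorithms polynomial in the number of nodes were given by Guan and Miller [6] for the uncapacitated problem and by Guan and Liu [5] for constant capacities. In this work the tree is given. Usually, however, the tree truncates an ongoing process, its size is exponential in the number of periods, and only the root decision is implemented. One therefore wants a *planning horizon*, a depth from which onwards one root decision remains optimal (see [2] for the large literature). We prove that no algorithm can determine whether such a depth exists, or find one when it does, even for one item with a constant capacity, constant costs and i.i.d. demands.

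Shapiro [11] showed that in a finite discounted Markov decision process, first decisions that are optimal for a long enough horizon are optimal for the infinite horizon. This gives a planning horizon when the infinite-horizon decision is unique, but not when there are ties. For capacitated inventory problems with a set-up cost, only partial descriptions of the optimal policies are available [4, 10]. With demand distributions that vary over time, single-item inventory control is #P-hard [7].

The closest earlier result is that of Balaji et al. [1]. They proved that finding an optimal first action of a general Markov decision process is EXPTIME-complete when the horizon is written in binary. The idea of letting the horizon count the steps of a simulated program is theirs, and it already points towards undecidability when states and transitions can be designed freely. Related questions for general processes are studied in [9, 14]. Lot-sizing offers no such freedom, since the same random demand is subtracted from every stock level. Our main step is to show that one demand distribution suffices.

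In Section 2 we define the problem and derive a recursion for the marginal value of stock. In Section 3 we make this recursion reproduce iterations $\xi\mapsto\max(A\xi,0)$ exactly. In Section 4 we use an encoding of Siegelmann and Sontag [12] to pass from these iterations to machines. Section 5 contains the undecidability and EXPTIME-completeness theorems. Finally Section 6 extends them to batches and to sufficiently costly backlogging, and discusses decidable cases.

All the results concern exact optimality. In our instances the cost difference between the competing decisions tends to zero with the depth, which by [11] is unavoidable under discounting.

## 2 Stationary Lot-Sizing on a Tree

An *instance* consists of an integer capacity $C$, a set-up cost $K>0$, a storage cost $h>0$, a discount factor $\alpha\in(0,1]$, a root demand $d_0\in\{1,\dots,C\}$ and a probability distribution $f$ on $\{1,\dots,C\}$. All data are rational.

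The tree with $T$ periods has node set $V$, root $0$ and leaves at depth $T-1$. Each non-leaf node has one direct successor $v$ for each demand $d_v$ in the support of $f$. Let $p(v)$ be the predecessor of $v$, with $p(0)=-1$. Put $\rho=\alpha f$, $\pi_0=1$ and $\pi_v=\pi_{p(v)}\rho(d_v)$ for $v\ne0$. With no initial stock, the problem *LS-TREE* of [3] becomes

$$\min \textstyle\sum_{v\in V}\pi_v(Ky_v+hs_v)$$

$$s_{p(v)}+x_v=d_v+s_v,\quad 0\le x_v\le Cy_v\quad\text{for all } v\in V, \tag{1}$$

$$s_{-1}=0,\quad s_v\ge0,\quad y_v\in\{0,1\}\quad\text{for all } v\in V. \tag{2}$$

Let $X_T$ be the set of values of $x_0$ in optimal solutions. An integer $T^*\ge 1$ is a *planning horizon* if $\bigcap_{T\ge T^*}X_T\neq\emptyset$.

We write $z^+=\max(z,0)$, componentwise for vectors. A feasible solution is *lazy* if it is integral, $y_v=1$ whenever $s_{p(v)}<d_v$, and $y_v=0$ otherwise.

**Lemma 1** *Every optimal solution is lazy. This remains true if $y_v\in\{0,1\}$ is relaxed to $y_v\in\mathbb Z_+$.*

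**Proof:** Let $(s,x,y)$ be optimal in either model. Constraints (1) place integer bounds on the differences $s_v-s_{p(v)}$, so rounding all stocks down preserves feasibility. As $h>0$, the solution is integral.

Define a lazy solution from the root downwards, with $s'_{-1}=0$. If $s'_{p(v)}\ge d_v$, put $y'_v=0$ and $s'_v=s'_{p(v)}-d_v$. Otherwise put $y'_v=1$ and $s'_v=\min(s'_{p(v)}-d_v+C,\ s_v)$. This is feasible because $d_v\le C$. Let $\nu_v$ be the sum of $y-y'$ over the path from $0$ to $v$, with $\nu_{-1}=0$. We claim that

$$s'_v\le s_v\le s'_v+C\nu_v .$$

The claim for $p(v)$ and (1) give

$$s'_{p(v)}-d_v\le s_v\le s'_{p(v)}-d_v+C(\nu_{p(v)}+y_v).$$

This is the claim for $v$ if $y'_v=0$. If $y'_v=1$, then $s_v\ge0>s'_{p(v)}-d_v$ forces $\nu_v=\nu_{p(v)}+y_v-1\ge0$, and the claim follows for either value of the minimum.

Thus $\nu\ge0$. Since $\alpha\le1$, summation by parts shows that in each scenario the discounted set-up cost of $y'$ is at most that of $y$. Optimality now forces $s'=s$. Then $y\ge y'$, and hence $y=y'$. □

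### 2.1 Marginal Values of Stock

In a lazy solution all stocks lie in $\{0,\dots,C-1\}$. For $s$ in this set, let $G_T(s)$ be the least cost of a lazy plan for $T$ periods when the root ends with stock $s$, not counting the set-up at the root. Then $G_1(s)=hs$ and

$$G_{T+1}(s)=hs+\sum_d\rho(d)F_T(s-d),\qquad
F_T(j)=\begin{cases}G_T(j)& j\ge0,\\ K+M_T(j+C)& j<0,\end{cases} \tag{3}$$

where $M_T(s)=\min_{0\le j\le s}G_T(j)$. By Lemma 1,

$$X_T=\{d_0+s:\ s \text{ minimizes } G_T \text{ over } \{0,\dots,C-d_0\}\}. \tag{4}$$

Put $H_T(s)=G_T(0)-G_T(s)$ and, for $s\ge1$,

$$a_T(s)=G_T(s-1)-G_T(s),\qquad m_T(s)=M_T(s-1)-M_T(s)=\Big(H_T(s)-\max_{j<s}H_T(j)\Big)^+ .$$

Let $\mu_T=\sum_sm_T(s)=\max_sH_T(s)$. We call $s$ a *record* for horizon $T$ if $m_T(s)>0$. At a record both $a_T$ and $H_T$ are positive. On any interval $\{0,\dots,j\}$ the maximum of $H_T$ is attained at $0$ or at a record.

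For functions on the positive integers write $(\rho*a)(s)=\sum_{d<s}\rho(d)a(s-d)$. Also let

$$R(s)=\sum_{d\le s}\rho(d),\qquad r_T(s)=\sum_{d>s}\rho(d)\,m_T(s-d+C).$$

**Lemma 2** *We have $a_1\equiv-h$ and $m_1\equiv0$. For $T\ge1$ and $1\le s<C$,*

$$a_{T+1}(s)=-h+(K-\mu_T)\rho(s)+r_T(s)+(\rho*a_T)(s), \tag{5}$$

$$H_{T+1}(s)\le-hs+KR(s)+\mu_T. \tag{6}$$

**Proof:** The first statement follows from $G_1(s)=hs$. The difference $F_T(s-d-1)-F_T(s-d)$ equals $a_T(s-d)$ if $d<s$, equals $K-\mu_T$ if $d=s$, and equals $m_T(s-d+C)$ if $d>s$. With (3) this gives (5).

For (6), note that $F_T(-d)\le K+G_T(0)$. Also $F_T(s-d)\ge G_T(0)-\mu_T$ if $d\le s$, and $F_T(s-d)\ge K+G_T(0)-\mu_T$ if $d>s$. Now use (3) and $\sum_d\rho(d)\le1$. □

## 3 Piecewise Linear Iterations

Given an $n\times n$ matrix $A$, define

$$\xi(0)=(1,0,\dots,0),\qquad \xi(t+1)=\big(A\xi(t)\big)^+ . \tag{7}$$

The entries of $A$ may have either sign.

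**Proposition 3** *Fix $n\ge2$, $\beta>0$ and a rational $\alpha\in(0,1]$. Consider the rational $n\times n$ matrices $A$ with zero diagonal and entries in $[-\beta,\beta]$. There are integers $C,K,d_0$, and rational distributions $f_A$ that have a common support and depend affinely on $A$, such that the instance with these data and $h=1$ satisfies:*

*(i) $X_3=X_4=\{C-1\}$;*

*(ii) for $t\ge0$ and $T\in\{2t+5,2t+6\}$, the set $X_T$ is $\{C\}$, $\{C-1,C\}$ or $\{C-1\}$ according as $(A\xi(t))_n$ is positive, zero or negative.*

The idea is to store $\xi_k$ in the marginal value $m_T(\ell_k)$ of a stock level $\ell_k$. The last unit of stock at that level can pay off in two ways, both two periods later. It can save a set-up, which is worth $K-\mu$. Or it can bring a record $z$ within reach of a full production run, which is worth $m(z)$. If these events all have the same probability, their total value is constant, because $\mu=\sum_zm(z)$. Perturbing the probabilities then produces linear forms with coefficients of either sign. An extra level $\ell_0$ is used to cancel the constant terms.

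### 3.1 The Demand Distribution

Let $N$ be a sufficiently large even integer. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ with $n,\beta,\alpha$ fixed, and all estimates are uniform in $A$ and $T$. Put

$$h=1,\quad L=N^4,\quad K=N^6,\quad C=3K,\quad c=13L,\quad Y=24L,\quad u=N^{-3},\quad \varepsilon=N^{-7},$$

$$\ell_0=22L,\qquad \ell_k=23L+2^k\ \ (1\le k\le n),\qquad Z=\{\ell_k-1,\ \ell_k:\ 0\le k\le n\},$$

and $d_0=C-\ell_n$. The levels $\ell_k$ are even, and the differences $\ell_k-\ell_j$ with $k\neq j$ are all distinct.

The demands of size at most $Y$ have weights

$$\rho(\ell_k-c)=u,\qquad \rho(c)=q,\qquad \rho(\ell_k-1)=\gamma_k\qquad(0\le k\le n),$$

where $q$ and the $\gamma_k$ are chosen below. Each of these demands is at least $9L$.

Let $\rho_2=\rho*\rho$ and $R_2(s)=\sum_{j\le s}\rho_2(j)$. Only two kinds of pairs of demands have sum at most $Y$. The pairs $(\ell_j-c,\ell_k-c)$ have sums in $[18L,20L+O(1)]$ and total weight $(n+1)^2u^2$. The pairs formed by $c$ and $\ell_k-c$ give $\rho_2(\ell_k)=2qu$.

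For $1\le s\le Y$ define

$$g(s)=1+R(s-1)+R_2(s-1),\qquad a^\circ(s)=-g(s)+K\rho(s)+K\rho_2(s),\qquad H^\circ(s)=\sum_{j=1}^sa^\circ(j),$$

and let $b_k=a^\circ(\ell_k)=2quK-g(\ell_k)$.

**Lemma 4** *There are positive rationals $q,\gamma_0,\dots,\gamma_n$, independent of $A$, such that:*

*(a) $H^\circ(\ell_k-1)=k+1$ for $0\le k\le n$;*

*(b) $\frac12N^{-3}<q<N^{-3}$ and $KR(Y)=(23+o(1))L$;*

*(c) $b_0=(1+o(1))N^{-2}$ and $b_1=N^{-9}$, while $b_k<0$ and $|b_k|=O(N^{-6})$ for $k\ge2$.*

**Proof:** First take any $q\in[0,N^{-3}]$, so that $2quK\le2$. Condition (a) is equivalent to

$$K\gamma_0=1+\sum_{s<\ell_0}g(s)-K\big[q+(n+1)u+(n+1)^2u^2\big],$$

$$K\gamma_k=1+\sum_{\ell_{k-1}\le s<\ell_k}g(s)-2quK\qquad(1\le k\le n).$$

For $s<\ell_k$, the value $g(s)$ is an affine function of $q,\gamma_0,\dots,\gamma_{k-1}$ alone. So these equations determine $\gamma_0,\dots,\gamma_n$ in turn, as affine functions of $q$ with rational coefficients. Proceeding from left to right we find, uniformly in $q$, that $1\le g(s)\le1+O(N^{-2})$ and

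$$K\gamma_0=(22+o(1))L,\qquad K\gamma_1=(1+o(1))L,\qquad 1\le K\gamma_k=O(1)\ \ (k\ge2).$$

The last lower bound uses $\ell_k-\ell_{k-1}\ge2$. As $K(q+(n+1)u)=O(N^3)$, the estimate for $KR(Y)$ follows.

Now $b_1$ is a rational affine function of $q$. It is at most $-1$ at $q=0$ and equals $1-o(1)$ at $q=N^{-3}$. So some rational $q$ in between gives $b_1=N^{-9}$. For this value $2quK>1$, which completes (b). Finally

$$b_{k-1}-b_k=g(\ell_k)-g(\ell_{k-1})=\gamma_k+2qu,$$

and $N^{-6}<2qu<2N^{-6}$. This gives (c). □

We now add the large demands, which do not affect Lemma 4. Define a matrix $B$ with indices $0,\dots,n$. Its row $0$ is zero, and

$$B_{k0}=-b_k/b_0,\qquad B_{kj}=\varepsilon A_{kj}\qquad(1\le k,j\le n).$$

For $0\le k,j\le n$ put

$$w(\ell_k-\ell_j+1)=2u,\qquad w(\ell_k-\ell_j)=2u+B_{kj}/q, \tag{8}$$

and let $w=0$ elsewhere. This is consistent, because the first arguments are odd, the second are even, nonzero differences are distinct, and $B$ has zero diagonal.

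By Lemma 4, all entries of $B$ are $O(N^{-4})$, and the negative ones are $O(N^{-7})$ in absolute value. Hence the values in (8) are positive and $W=\sum_\lambda w(\lambda)=O(N^{-1})$. For $\lambda$ in the support of $w$, which satisfies $|\lambda|\le L+O(1)$, set

$$\rho(C-c+\lambda)=w(\lambda).$$

These demands lie strictly between $2K$ and $C$.

The weights assigned so far sum to $o(1)$. Choose $\rho(2K)>0$ so that the total is $\alpha$, and let $f_A=\rho/\alpha$. This distribution is rational and affine in $A$, and its support does not depend on $A$.

### 3.2 The Optimal Stock Levels

**Lemma 5** *(a) For $T\ge1$, all records lie in $Z$ and $\mu_T\le n+2$.*

*(b) For $T\ge3$ and $0\le k\le n$, we have $H_T(\ell_k-1)>H_T(s)$ for all $s<\ell_k-1$.*

*(c) For $T\ge3$ and $0\le k\le n$, we have $a_T(\ell_k)=b_k+\sum_{j=0}^nB_{kj}\,m_{T-2}(\ell_j)$.*

**Proof:** We use induction on $T$. For $T=1$ there are no records. Let $T\ge2$, and assume (a) for all $T'<T$.

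We first compute $a_T$ on $[1,Y]$. If $s\le Y$ and $s-d+C\in Z$, then $d>2K$. So for $T'<T$ and $s\le Y$,

$$r_{T'}(s)=\sum_{z\in Z}w(s+c-z)\,m_{T'}(z). \tag{9}$$

On $[1,Y]$ this function has total mass at most $W(n+2)$, and it vanishes outside an interval

$$J=[\,8L-O(1),\ 11L+O(1)\,].$$

In particular (5) gives $a_{T'}(s)=-1$ for $s\le6L$ and $T'\le T$.

For $T=2$, equation (5) reads

$$a_2(s)=-1-R(s-1)+K\rho(s). \tag{10}$$

For $T\ge3$, substitute (5) into itself once. The term $(\rho_2*a_{T-2})(s)$ involves $a_{T-2}$ only at arguments at most $Y-18L=6L$, so it equals $-R_2(s-1)$. Therefore, for $s\le Y$,

$$a_T(s)=-g(s)+(K-\mu_{T-1})\rho(s)+(K-\mu_{T-2})\rho_2(s)+r_{T-1}(s)+(\rho*r_{T-2})(s). \tag{11}$$

It follows that for $T\ge3$

$$\sum_{s\le Y}|a_T(s)-a^\circ(s)|\le(n+2)\big(R(Y)+R_2(Y)+2W\big)=o(1). \tag{12}$$

This bound does not depend on $T$.

Next we locate the records. A level $s\ge1$ outside $Z$ falls into one of four cases.

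- Suppose $s<9L$ or $\ell_0-1\le s\le Y$. Then $\rho(s)=\rho_2(s)=0$, so $a_T(s)<0$ by (10) or (12).
- Suppose $9L\le s<\ell_0-1$. Then $KR(s)=O(N^3)$, so $H_T(s)<0$ by (6).
- Suppose $Y<s<2K$. Then $KR(s)=(23+o(1))L$ and $s>24L$, so $H_T(s)<0$ by (6).
- Suppose $s\ge2K$. Then $KR(s)\le K$, so again $H_T(s)<0$ by (6).

Thus all records lie in $Z$, and $\mu_T$ is the maximum of $H_T$ over $Z\cup\{0\}$.

By Lemma 4, $H^\circ$ equals $k+1+o(1)$ at both $\ell_k-1$ and $\ell_k$. For $T=2$ and $s\le Y$,

$$H^\circ(s)-H_2(s)=KR_2(s)-\sum_{j\le s}R_2(j-1)\ge(K-s)R_2(s)\ge0,$$

so $\mu_2\le n+2$. For $T\ge3$, (12) shows that $H_T$ also equals $k+1+o(1)$ at $\ell_k-1$ and $\ell_k$. This completes (a). It also proves (b), since the maximum of $H_T$ over $s<\ell_k-1$ is attained in $Z\cup\{0\}$ and is therefore $k+o(1)$.

For (c), evaluate (11) at $s=\ell_k$. Here $\rho(\ell_k)=r_{T-1}(\ell_k)=0$ and $\rho_2(\ell_k)=2qu$. In the convolution term, a demand $d=\ell_j-c$ gives $\ell_k-d\ge12L-O(1)$, and a demand $d=\ell_j-1$ gives $\ell_k-d\le L+O(1)$. Neither argument lies in $J$, so only $d=c$ contributes. By (8) and (9) its contribution is

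$$q\sum_{z\in Z}w(\ell_k-z)\,m_{T-2}(z)=2qu\,\mu_{T-2}+\sum_{j=0}^nB_{kj}\,m_{T-2}(\ell_j).$$

The two terms in $\mu_{T-2}$ cancel, leaving (c). □

**Proof of Proposition 3:** We have $m_1(\ell_k)=0$, and $m_2(\ell_k)=0$ by (10). So Lemma 5(c) gives $a_3(\ell_k)=a_4(\ell_k)=b_k$.

By Lemma 5(b), $m_T(\ell_k)=a_T(\ell_k)^+$ for $T\ge3$. Row $0$ of $B$ is zero, so $m_T(\ell_0)=b_0$ for all $T\ge3$. The choice of $B_{k0}$ then yields

$$a_{T+2}(\ell_k)=\varepsilon\sum_{j=1}^nA_{kj}\,m_T(\ell_j)\qquad(T\ge3,\ 1\le k\le n).$$

By Lemma 4(c), the vector $(m_T(\ell_1),\dots,m_T(\ell_n))$ equals $b_1\xi(0)$ for $T=3,4$. By induction it equals $b_1\varepsilon^t\xi(t)$ for $T=2t+3,\,2t+4$. Hence

$$a_T(\ell_k)=b_1\varepsilon^{t+1}(A\xi(t))_k\qquad(T=2t+5,\ 2t+6,\quad 1\le k\le n). \tag{13}$$

Since $C-d_0=\ell_n$, Lemma 5(b) shows that for $T\ge3$ the only candidates in (4) are $s=\ell_n-1$ and $s=\ell_n$. They correspond to $x_0=C-1$ and $x_0=C$, and the sign of $a_T(\ell_n)$ decides between them. So (i) follows from $b_n<0$, and (ii) follows from (13). □

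## 4 Simulation of Machines

A *stack machine* has finitely many states, some of them *marked*, and a fixed number of stacks holding binary words. The *view* of a stack is its top symbol, or "empty". For each state and tuple of views there is one instruction. It specifies the next state and, for each stack, whether to leave it, pop it (if nonempty), or push $0$ or $1$. The machine starts with its input on the first stack and the other stacks empty, and it never stops. Two stacks simulate a Turing machine tape with constant slowdown [8].

Following [12], encode a word $\omega=\omega_1\omega_2\cdots$, with $\omega_1$ on top, by

$$\langle\omega\rangle=\sum_i(2\omega_i+1)4^{-i}.$$

The code is $0$ for the empty word. It lies in $[\frac14,\frac12)$ if $\omega_1=0$ and in $[\frac34,1)$ if $\omega_1=1$. The next lemma adapts the simulation in [12] to the form (7).

**Lemma 6** *For every stack machine there is a square matrix $A(\theta)$ of some order $n\ge2$, with zero diagonal, one entry $\theta$ and all other entries rational constants, that has the following property. For $\theta=\langle\omega\rangle$ the iteration (7) satisfies $(A\xi(0))_n=-1$. For $t\ge1$, $(A\xi(t))_n$ is $1$ if the machine on input $\omega$ is in a marked state after $\lfloor(t-1)/3\rfloor$ steps, and is $-1$ otherwise.*

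**Proof:** Represent a configuration by a vector consisting of an entry $\iota=1$, the indicators of the states, and the codes of the stacks. Pushing $\sigma$ maps a code $z$ to $(z+(2\sigma+1)\iota)/4$, and popping $\sigma$ maps it to $4z-(2\sigma+1)\iota$. So an instruction $I$ gives entry $j$ of the next configuration as a linear form $\varphi_{Ij}$ in the current one. On every configuration $\varphi_{Ij}\le4$.

A stack with code $z$ is nonempty, respectively has top symbol $1$, with indicator

$$(4z)^+-(4z-\iota)^+,\qquad\text{respectively}\qquad(4z-2\iota)^+-(4z-3\iota)^+.$$

Let $\delta_I$ count the conditions of $I$ (one on the state and one on each view) that fail. Then $\delta_I$ is linear in the configuration and the numbers $(4z-i\iota)^+$, $0\le i\le3$. Entry $j$ of the next configuration is $\sum_I(\varphi_{Ij}-4\delta_I)^+$.

The coordinates of $\xi$ are a start coordinate $1$, three groups $P,P',P''$, and an output coordinate $n$. Row $1$ of $A$ is zero. The other rows are chosen so that one application of (7) acts as follows.

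- From $P$, group $P'$ receives a copy of the configuration and the numbers $(4z-i\iota)^+$ for each stack.
- From $P'$, group $P''$ receives a copy of the configuration and the numbers $(\varphi_{Ij}-4\delta_I)^+$.
- Group $P$ receives the sums over $I$ of these numbers in $P''$, plus $\xi_1$ times the initial configuration. This is the only place where $\theta$ occurs.
- Row $n$ takes twice the sum of the marked-state indicators in the three groups, and subtracts $\xi_1$ and the three copies of $\iota$.

No coordinate depends on itself. At times $3k+1$, $3k+2$ and $3k+3$ the only nonzero group is $P$, $P'$ and $P''$ respectively, and it contains the configuration after $k$ steps. The claim about row $n$ follows. □

**Theorem 7** *Fix a stack machine and a rational $\alpha\in(0,1]$. There are integers $C,K,d_0$ and rational distributions $f^0,f^1$ with the following property. Let $\mathcal I(\theta)$ be the instance with these data, $h=1$ and $f=(1-\theta)f^0+\theta f^1$. For every word $\omega$ and every $T\ge3$, the instance $\mathcal I(\langle\omega\rangle)$ has*

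$$X_T=\begin{cases}\{C\}&\text{if } T\ge7 \text{ and the state on input }\omega\text{ after } \lfloor (T-7)/6\rfloor \text{ steps is marked},\\ \{C-1\}&\text{otherwise.}\end{cases}$$

**Proof:** Apply Proposition 3 with $\beta$ bounding the entries of $A(\theta)$ for $\theta\in[0,1]$, and take $f^i=f_{A(i)}$. For $T\ge7$, the index $t=\lfloor(T-5)/2\rfloor$ satisfies $\lfloor(t-1)/3\rfloor=\lfloor(T-7)/6\rfloor$. Now use Lemma 6. □

## 5 Planning Horizons

We use two standard facts [13]. The set of programs that do not halt is $\Pi^0_1$-complete. The set of programs that enumerate a finite set is $\Sigma^0_2$-complete. Neither a $\Sigma^0_2$-complete set nor its complement is recursively enumerable, and such a set cannot be decided even with an oracle for the halting problem.

**Theorem 8** *For every rational $\alpha\in(0,1]$ there are fixed $C,K,d_0,f^0,f^1$ such that the following hold for the instances $\mathcal I(\theta)$ with rational $\theta\in[0,1]$.*

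*(i) Deciding whether $\mathcal I(\theta)$ has a planning horizon is $\Sigma^0_2$-complete.*

*(ii) Deciding whether $3$ is a planning horizon of $\mathcal I(\theta)$ is $\Pi^0_1$-complete.*

*(iii) Even under the promise that a planning horizon exists, no algorithm computes one, and no algorithm computes a production quantity that is optimal for all large $T$. In particular no computable function of the size of $\theta$ bounds the least planning horizon.*

**Proof:** By (3) and (4), $X_T$ is a computable subset of $\{1,\dots,C\}$. The property in (i) says that there exist $T^*$ and $x$ with $x\in X_T$ for all $T\ge T^*$, so it is in $\Sigma^0_2$. The property in (ii) says that $X_3\cap\dots\cap X_T\ne\emptyset$ for all $T\ge3$, so it is in $\Pi^0_1$.

Apply Theorem 7 to the following machine, where $e$ is the binary code of a program. On input $0e$ it runs $e$ as an enumerator. It enters a marked state for a single step whenever a new element appears, and is unmarked in between. On input $1e$ it runs $e$ in unmarked states, and stays in a marked state forever if $e$ halts.

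In $\mathcal I(\langle0e\rangle)$ we have $X_T=\{C-1\}$ infinitely often. We have $X_T=\{C\}$ infinitely often exactly when $e$ enumerates an infinite set. So a planning horizon exists exactly when that set is finite, which proves (i).

In $\mathcal I(\langle1e\rangle)$ we have $X_3=\{C-1\}$. If $e$ does not halt, then $X_T=\{C-1\}$ for all $T\ge3$. If $e$ halts, then $X_T=\{C\}$ for all large $T$. This proves (ii).

These last instances always have a planning horizon, and the eventually optimal quantity tells whether $e$ halts. From any planning horizon $T^*$ one obtains that quantity by computing $X_{\max(T^*,3)}$. Every integer above a planning horizon is again one, so (iii) follows. □

The simulation also has a consequence when all the data are fixed and only the depth varies. It sharpens the theorem of [1], in which the decision process is part of the input.

**Theorem 9** *For every rational $\alpha\in(0,1]$ there is a single instance for which the problem "given $T$ in binary, is $C\in X_T$?" is EXPTIME-complete.*

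**Proof:** Recursion (3) solves the problem in time polynomial in $T$, so it is in EXPTIME.

By padding, there is an EXPTIME-complete set $S$ of positive integers, written in binary, such that $j\in S$ can be decided in time polynomial in $j$. We construct a machine that announces this answer at a predictable step.

A *divider* consists of two stacks, initially empty. When it receives a tick, it moves a symbol from the first stack to the second. If the first is empty, it instead pushes a symbol on the second, exchanges the roles of the stacks, and emits a tick. Its $j$th output tick occurs at input tick $\tau(j)=j(j+1)/2$.

Chain $\kappa$ dividers, the first of which receives a tick at every step. The finite control can update all of them in one step. The last divider emits its $j$th tick at step $\tau^\kappa(j)$, where $\tau^\kappa$ is the $\kappa$-fold iterate. Since $\tau(i')-\tau(i)\ge(i'-i)(i+1)$ for $i'\ge i$, induction on $\kappa$ gives

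$$\tau^\kappa(j+1)-\tau^\kappa(j)\ge(j+1)^\kappa .$$

For a large constant $\kappa$, further stacks can therefore decide whether $j\in S$ between ticks $j$ and $j+1$, clear their workspace, and increase $j$. Let the machine enter a marked state at tick $j+1$ exactly when the answer is yes.

Apply Theorem 7 with the empty input. Then $j\in S$ if and only if $C\in X_T$ for $T=6\tau^\kappa(j+1)+7$. This number is computable in time polynomial in $\log j$. □

## 6 Variants and Decidable Cases

By Lemma 1, Theorems 7–9 also hold when any number of batches of size $C$ may be produced at cost $K$ each, as in the discrete newsboy problem of [3]. They also hold with sufficiently costly backlogging.

**Proposition 10** *Allow $s_v<0$, and replace $hs_v$ by $\psi(s_v)$, where $\psi$ is a rational convex piecewise linear function with integer breakpoints, $\psi(s)=hs$ for $s\ge0$, and $\psi(-1)>K$. Then the sets $X_T$ are unchanged, whether $y_v\in\{0,1\}$ or $y_v\in\mathbb Z_+$.*

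**Proof:** Suppose that an optimal solution has a negative stock. Replace every $s_v$ by $\lfloor s_v+\zeta\rfloor$, with one $\zeta$ uniform in $[0,1)$. This preserves feasibility and expected cost. Hence some integral optimal solution has a negative stock.

In that solution replace $s_v$ by $s_v^+$ and $y_v$ by $y_v+(-s_v)^+$. The new production $s_v^+-s_{p(v)}^++d_v$ lies between $0$ and $x_v+(-s_v)^+$. So we obtain a solution of the batch model without backlogging. It is strictly cheaper, because $\psi(s)>K|s|$ for $s<0$. By Lemma 1 some lazy solution is at least as cheap, a contradiction. □

This covers the classical capacitated model [4, 10], in which the order precedes the demand and each unit backlogged costs $b$. Let $\bar d$ be the largest possible demand. Take initial inventory $\bar d-d_0$, and let $s_v$ be the inventory after ordering minus $\bar d$. Up to a constant, the expected storage and backlogging cost of a period is then a function $\psi$ of the above form, with $\psi(-1)=(h+b)f(\bar d)-h$. For large $b$ this exceeds $K$ throughout the family $\mathcal I(\theta)$, so Theorems 7–9 apply.

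There are two natural cases in which the difficulty disappears. If $\alpha<1$ and the infinite-horizon root decision is unique, the geometric convergence of (3) gives a computable planning horizon, as in [11]. The other case is that of an undiscounted path.

**Proposition 11** *If $\alpha=1$ and $f$ is concentrated on one demand $d$, then $(X_T)$ is eventually periodic, and the existence of a planning horizon is decidable.*

**Proof:** Scale $K$ and $h$ to be integers. By (3), $H_T$ is an integer vector that determines $X_T$ and $H_{T+1}$, and $H_{T+1}(s)+hs=F_T(-d)-F_T(s-d)$. For $s<d$ this difference lies in $[0,\mu_T]$. For $s\ge d$ it lies in $[K-\mu_T+H_T(s-d),\,K]$. By induction $-hs(s+1)/2\le H_T(s)\le K$. Thus $H_T$ takes finitely many values, and it suffices to iterate until one repeats. □

We do not know whether the existence of a planning horizon is decidable for the uncapacitated problem on a tree. Our construction needs the capacity, which replaces the single minimum of $G_T$ by the running minima $M_T(s)$.
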